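# A polynomial-time approximation algorithm for the norm of a partially projected Gutzwiller wave function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a fully-polynomial randomized approximation scheme for the norm of an arbitrary Pfaffian state multiplied by positive factors on disjoint pairs of orbitals, provided the coupling within each pair is polynomially bounded. It extends to full projection whenever hole weights can balance the instance to within a polynomial factor, a case that includes the permanent.

## 1. PROBLEM DESCRIPTION AND HISTORY

Let $V$ be a set of $2n$ *orbitals*, divided into $n$ *sites* $e=\{u_e,v_e\}$. A *configuration* $x\in\{0,1\}^V$ is identified with a subset of $V$. We write $x_e=(x_{u_e},x_{v_e})$, use $\oplus$ for symmetric difference, and abbreviate $x\oplus\{i\}$ to $x\oplus i$. A complex skew-symmetric $V\times V$ matrix $A$ and a configuration $x^0$ define a vector
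$$\psi(x)=\operatorname{Pf}A[x\oplus x^0].$$
Here $A[S]$ is a principal submatrix; the empty Pfaffian is 1, and Pfaffians of odd order are 0. Given positive functions $w_e$ on $\{0,1\}^2$, the problem is to approximate
$$Z=\sum_x\Lambda(x),\qquad \Lambda(x)=|\psi(x)|^2\prod_e w_e(x_e).$$
The *coupling* of the instance is
$$K=\max_e\max\{r_e,1/r_e\},\qquad r_e=\frac{w_e(00)\,w_e(11)}{w_e(01)\,w_e(10)} .$$
Multiplying $w_e$ by a function of a single orbital does not change $K$.

Up to a scalar, the vectors $\psi$ are the pure fermionic Gaussian states (see [3]). They include Slater determinants and BCS states. Suppose $w_e(11)=g^2$, where $0<g\le1$, and all other values of $w_e$ are 1. Then $Z$ is the squared norm of Gutzwiller's wave function $g^{D(x)}\psi(x)$, where $D(x)$ counts doubly occupied sites [13], and $K=g^{-2}$. Taking $g=0$ in a BCS state gives Anderson's resonating valence bond state [2]. These wave functions are standard models of correlated electrons, and have been studied for decades by Markov chain simulation [11].

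In the limit $w_e(01)=w_e(10)=0$, each site must be empty or full. The sum then includes the permanent, the number of perfect matchings in a general graph, and the number of solutions of a linear matroid parity problem weighted by squared determinants. Finite $K$ plays the part of the monomer–dimer relaxation.

For matchings, Jerrum and Sinclair [14] gave a fully-polynomial randomized approximation scheme (fpras) for the relaxed problem. Jerrum, Sinclair and Vigoda [15] introduced hole weights and so obtained an fpras for the permanent. Hole weights do not suffice in general graphs [22], which were recently handled by a different chain [17]. All these analyses superimpose two configurations and exchange an alternating path between them. McQuillan [16] abstracted the property that this requires. For a weight $f$ supported on the even assignments to four variables, it forces each of the four products $f(x)f(\bar x)$ to be at most the sum of the other three. Squared Pfaffians violate this: the four products can be $9,1,1,1$.

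A second line of work gives an fpras for common bases of two matroids, and more generally for coefficients of a product of two log-concave polynomials [8, 18]. This applies to Slater determinants with at most one electron per site. It does not apply directly to paired states, since even $1+z_1z_2$ is not log-concave. Hubbard models with Kramers symmetry are treated in [19]. For general Gaussian states, rapid mixing is known when $K=1$ [1, 9], and the zeros of Gutzwiller norms are studied in [24]. Mixing bounds derived from zero-free sectors [1] have exponents that grow as the sector narrows.

In this paper we treat every Gaussian state, with polynomial dependence on $K$. The analysis keeps the complementary configuration of [14, 15], but does without alternating paths. Instead, pairs of configurations are weighted by the entries of a *unitary matrix*, chosen so that each entry depends only on the superposition of the pair. This yields a complex-valued flow. The Pfaffian identities give conservation of flow, and unitarity takes the place of the injectivity of the encoding.

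Our main result is the following.

**Theorem 1.** *There is a randomized algorithm that, given $A$ with entries in $\mathbb Q(\sqrt{-1})$, $x^0$, positive rational functions $w_e$ and $\varepsilon\in(0,1]$, approximates $Z$ within a factor $1\pm\varepsilon$ with probability at least $3/4$. Its running time is polynomial in the input length, $K$ and $\varepsilon^{-1}$.*

The theorem does not extend to arbitrary factors on three orbitals. Let the orbitals be the half-edges of a cubic graph, and let $|\psi|^2$ be the indicator that the two halves of each edge disagree. At each vertex use the factor $\beta^k+\beta^{3-k}$, where $k$ is the number of occupied half-edges and $\beta=1/8$. The sum is the partition function of an antiferromagnetic Ising model with edge parameter $16/65<1/3$, which has no fpras unless NP = RP [21].

We do not remove the dependence on $K$ in general. Section 5 treats full projection only when the instance can be balanced by hole weights. That class includes the permanent, but not perfect matchings in all graphs.

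Section 2 collects background. Section 3 describes the Markov chain and deduces Theorem 1 from a bound on its mixing time, which is proved in section 4. Section 5 deals with full projection, and section 6 with further applications. No exponent has been optimized.

## 2. PFAFFIANS AND MARKOV CHAINS

### 2.1 Pfaffian weights

A *Pfaffian weight* on a set $W$ of Boolean variables is a function $|\Psi(z)|^2$, where
$$\Psi(z)=c\operatorname{Pf}M[z\oplus z^0],\tag{1}$$
$M$ is complex skew-symmetric and $c>0$. Reordering $W$ changes only the signs of Pfaffians, so we may order the variables as we please.

**Lemma 2.** *Pfaffian weights are closed under complementing a variable, multiplying by $\lambda^{z_i}$ with $\lambda>0$, and taking products over disjoint sets of variables. The indicators of the events "$|z|$ is even", "$|z|$ is odd" and "$|z|=1$" are Pfaffian weights.*

*Proof.* To complement a variable, change $z^0$. To multiply by $\lambda^{z_i}$, scale row and column $i$ by $\lambda^{\pm1/2}$, according to the value of $z^0_i$, and adjust $c$. For products, take direct sums.

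If $M_{ij}=1$ for all $i<j$, then every principal Pfaffian of even order is 1, by expansion along the first row. This gives the even indicator, and complementing one variable gives the odd one. For the last indicator, take $z^0=\{1\}$ and $M_{1j}=-M_{j1}=1$ for $j>1$, with all other entries zero. □

Put $s_i(z)=(-1)^{|\{j\in z\,:\,j<i\}|}$. The product $s_i(z)s_i(z')$ alternates in sign as $i$ runs through $z\oplus z'$ in increasing order, starting at $+1$. The classical Grassmann–Plücker identity for Pfaffians (see [10]) says that, for all $z,z'$,
$$\sum_{i\in z\oplus z'}s_i(z)s_i(z')\,\Psi(z\oplus i)\,\Psi(z'\oplus i)=0.\tag{2}$$
It is usually stated for $z^0=\emptyset$. The general case follows because the signs depend only on $z\oplus z'$.

### 2.2 Markov chains

Let $P$ be a finite Markov chain, reversible with respect to a positive distribution $\pi$. Its *Dirichlet form* is
$$\mathcal E(h)=\tfrac12\sum_{x,x'}\pi(x)P(x,x')\,(h(x)-h(x'))^2 .$$
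Let $\tau_x(\delta)$ be the number of steps needed, starting from $x$, to come within variation distance $\delta$ of $\pi$. We use a standard bound (see [20]). If $P$ has non-negative eigenvalues and $\operatorname{Var}_\pi h\le C\,\mathcal E(h)$ for all real $h$, then
$$\tau_x(\delta)\le\big\lceil C\,(\ln\pi(x)^{-1}+\ln\delta^{-1})\big\rceil .\tag{3}$$

## 3. THE SAMPLING ALGORITHM

The state space is $\Omega=\{x:\Lambda(x)>0\}$, and the target distribution is $\pi=\Lambda/Z$. For any configuration $y$, write $\Lambda^+(y)=\sum_{j\in V}\Lambda(y\oplus j)$. A transition from $x$ has two steps.

1. Choose $i\in V$ uniformly at random, and let $y=x\oplus i$.
2. Move to $y\oplus j$ with probability $\Lambda(y\oplus j)/\Lambda^+(y)$.

A transition requires $2n$ Pfaffians, each computable in polynomial time by elimination. We have
$$\pi(x)P(x,x')=\frac1{2nZ}\sum_y\frac{\Lambda(x)\Lambda(x')}{\Lambda^+(y)},$$
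where $y$ ranges over the common neighbours of $x$ and $x'$ in the cube. This matrix is symmetric and positive semidefinite. The chain is therefore reversible with respect to $\pi$ and has non-negative eigenvalues. The same formula gives
$$\mathcal E(h)=\frac1{2nZ}\sum_yE(y),\qquad E(y)=\min_{c\in\mathbb R}\sum_{i\in V}\Lambda(y\oplus i)\,(h(y\oplus i)-c)^2,\tag{4}$$
where $h$ is extended arbitrarily outside $\Omega$.

Our main technical result is the following bound, proved in the next section.

**Theorem 3.** *For every $A$, $x^0$ and positive $w_e$, and every $x\in\Omega$,*
$$\tau_x(\delta)\le\big\lceil 36\,n^3K^2\,(\ln\pi(x)^{-1}+\ln\delta^{-1})\big\rceil .$$

*Proof of Theorem 1.* We have $\psi(x^0)=1$. Hadamard's inequality therefore supplies a number $L$, polynomial in the input length, with $Z\le e^L\Lambda(x^0)$. For $0<\lambda\le1$ put
$$Z(\lambda)=\sum_x\Lambda(x)\lambda^{|x\oplus x^0|}.$$
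This is an instance with the same coupling, and in it $x^0$ has probability at least $e^{-L}$. By Theorem 3 we can sample from it in polynomial time, starting at $x^0$.

Let $\lambda_j=(1+1/2n)^{-j}$, and choose $m=O(n(L+\ln(10/\varepsilon)))$ with $\lambda_m\le\varepsilon e^{-L}/10$. Then $Z(\lambda_0)=Z$, while
$$\Lambda(x^0)\le Z(\lambda_m)\le(1+\varepsilon/10)\Lambda(x^0).$$
The ratio $Z(\lambda_{j+1})/Z(\lambda_j)$ is the expectation, in the instance with parameter $\lambda_j$, of $(1+1/2n)^{-|x\oplus x^0|}$. This variable lies in $[1/3,1]$. By Hoeffding's inequality, $O(m^2\varepsilon^{-2}\log 2m)$ samples estimate the ratio with relative error $\varepsilon/10m$, except with probability $1/8m$. Choose the sampling tolerance so that the variation distances of all the samples sum to at most $1/8$. Dividing $\Lambda(x^0)$ by the product of the $m$ estimates gives the required approximation. □

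## 4. ANALYSIS OF THE MARKOV CHAIN

We shall reveal the sites one at a time, and bound the change in the conditional mean of a function at each step. This way of organizing a flow argument was used for matchings in [7].

We work first in a more general setting. Let $\Psi$ be as in (1). Partition $W$ into a *root* $W_0$ and *blocks* $W_1,\dots,W_k$, each block having two or three variables. Order $W$ so that the root comes first and each block is consecutive. Let $\mathcal B_j$ be the set of even-weight assignments to $W_j$, and let $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_k$. For an assignment $\rho$ to the root, define
$$\Psi_\rho=(\Psi(\rho,b))_{b\in\mathcal B},\qquad Z_\rho=\|\Psi_\rho\|^2 .$$
For a real function $h$ on $\{0,1\}^W$, let $h\Psi_\rho$ be the vector with entries $h(\rho,b)\Psi(\rho,b)$. When $Z_\rho>0$, put
$$h_\rho=Z_\rho^{-1}\sum_bh(\rho,b)\,|\Psi(\rho,b)|^2 .$$

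**Lemma 4.** *Let $\sigma,\tau$ be root assignments that differ in exactly two variables $i_1<i_2$, with $Z_\sigma,Z_\tau>0$. Put $\rho=\sigma\oplus i_1$, $\rho'=\sigma\oplus i_2$ and $I=\{i_1,i_2\}\cup W_1\cup\dots\cup W_k$. Then*
$$Z_\sigma Z_\tau\,(h_\sigma-h_\tau)^2\le \mathcal D\,\mathcal N,$$
*where*
$$\mathcal D=\sum_{b\in\mathcal B}\min_{c\in\mathbb R}\sum_{i\in I}|\Psi((\rho,b)\oplus i)|^2\,\big(h((\rho,b)\oplus i)-c\big)^2,$$
$$\mathcal N=\sum_{b\in\mathcal B}\sum_{i\in I}|\Psi((\rho',b)\oplus i)|^2 .$$

Before proving this we construct the matrix that replaces the encoding. Call a matrix $U$ indexed by $\mathcal B\times\mathcal B$ *exchangeable* if, for each $j$, the entry $U(b,b')$ is unchanged when the $j$th components of $b$ and $b'$ are interchanged.

**Lemma 5.** *For any $\xi,\eta\in\mathbb C^{\mathcal B}$ of equal norm, there is an exchangeable unitary matrix $U$ with $U\eta=\bar\xi$ and $U\xi=\bar\eta$.*

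The proof chooses a basis for each block adaptively, so that $\xi$ and $\eta$ always keep equal norms. Adaptive bases of this kind are used in quantum information to discriminate and certify states [23, 12].

*Proof.* We use induction on $k$. If $k=0$, then $\xi,\eta$ are scalars of equal modulus. Take $U=\bar\xi/\eta$, or $U=1$ if both vanish.

For $k\ge1$ and $a\in\mathcal B_1$, let $\xi_a,\eta_a$ be the subvectors with first component $a$. The Hermitian form
$$v\mapsto\Big\|\sum_av_a\xi_a\Big\|^2-\Big\|\sum_av_a\eta_a\Big\|^2$$
on $\mathbb C^{\mathcal B_1}$ has trace zero. It therefore vanishes on every vector of some orthonormal basis $v^1,v^2,\dots$; the discrete Fourier transform of an eigenbasis is such a basis.

The vectors $\xi^l=\sum_av^l_a\xi_a$ and $\eta^l=\sum_av^l_a\eta_a$ have equal norms. Let $U^l$ be the matrix given for them by induction, and set
$$U=\sum_l v^l(v^l)^{\mathsf T}\otimes U^l .$$
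Each $v^l(v^l)^{\mathsf T}$ is symmetric, so $U$ is exchangeable. Orthonormality gives $UU^*=\sum_lv^l(v^l)^*\otimes I=I$. Finally,
$$U\eta=\sum_lv^l\otimes U^l\eta^l=\sum_lv^l\otimes\overline{\xi^l}=\bar\xi,$$
and $U\xi=\bar\eta$ in the same way. □

Now fix an exchangeable $U$ and any two root assignments $\rho,\rho'$, differing in the variables $i_1<i_2<\cdots$. For $z=(\rho,b)$, $z'=(\rho',b')$ and $i\in z\oplus z'$, define
$$T(b,b',i)=U(b,b')\,s_i(z)s_i(z')\,\Psi(z\oplus i)\,\Psi(z'\oplus i).$$
One may think of this as flow from $z$ to $z\oplus i$, with $z'$ as the complementary configuration. By (2),
$$\sum_iT(b,b',i)=0\quad\text{for all }b,b'.\tag{5}$$
We claim also that, for every $h$,
$$\sum_{b,b',i}T(b,b',i)\,h(z\oplus i)=\sum_l(-1)^{l-1}\,(h\Psi_{\rho\oplus i_l})^{\mathsf T}\,U\,\Psi_{\rho'\oplus i_l}.\tag{6}$$

The right side of (6) is the sum of the terms with $i$ in the root. Suppose instead that $i$ lies in a block $W_j$. Both $b$ and $b'$ are even on $W_j$, and $|W_j|\le3$. So they differ there in exactly two variables, $i$ and $i'$, and interchanging their $j$th components flips both variables. Consider the involution
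$$(b,b',i)\mapsto(b\oplus i\oplus i',\;b'\oplus i\oplus i',\;i').$$
It preserves the entry of $U$, the set $z\oplus z'$, and the two configurations $z\oplus i$ and $z'\oplus i$. It reverses the sign, because $i$ and $i'$ are consecutive elements of $z\oplus z'$. These terms therefore cancel in pairs, which proves (6).

A first consequence is an inequality that will play the role of Lemma 6 of [15].

**Corollary 6.** *For root assignments $\rho,\rho'$ and $i\in\rho\oplus\rho'$,*
$$\sqrt{Z_{\rho\oplus i}Z_{\rho'\oplus i}}\;\le\sum_{j\in\rho\oplus\rho',\;j\ne i}\sqrt{Z_{\rho\oplus j}Z_{\rho'\oplus j}} .$$

*Proof.* Assume the left side is positive. Apply Lemma 5 to the normalizations of $\Psi_{\rho\oplus i}$ and $\Psi_{\rho'\oplus i}$. With $h=1$, the left side of (6) is zero by (5). On the right, the term for $i$ has modulus $\sqrt{Z_{\rho\oplus i}Z_{\rho'\oplus i}}$. Since $U$ is unitary, the term for any other $j$ has modulus at most $\sqrt{Z_{\rho\oplus j}Z_{\rho'\oplus j}}$. □

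*Proof of Lemma 4.* Note that $\rho\oplus i_1=\rho'\oplus i_2=\sigma$ and $\rho\oplus i_2=\rho'\oplus i_1=\tau$. Apply Lemma 5 to $\Psi_\sigma/\sqrt{Z_\sigma}$ and $\Psi_\tau/\sqrt{Z_\tau}$. The right side of (6) becomes $\sqrt{Z_\sigma Z_\tau}\,(h_\sigma-h_\tau)$.

Let $c(b)$ attain the minimum in the definition of $\mathcal D$. By (5), we may subtract $c(b)$ from $h$ on the left side of (6). This gives
$$\sqrt{Z_\sigma Z_\tau}\,(h_\sigma-h_\tau)=\sum_b\sum_{i\in I}\big(h(z\oplus i)-c(b)\big)\,\Psi(z\oplus i)\,q_i(b),$$
where
$$q_i(b)=s_i(z)\sum_{b':\,z'_i\ne z_i}U(b,b')\,s_i(z')\,\Psi(z'\oplus i).$$
By the Cauchy–Schwarz inequality, it suffices to show that $\sum_{i\in I}\|q_i\|^2\le\mathcal N$.

Fix $i$. For $a\in\{0,1\}$, let $\zeta^a(b')$ equal $s_i(z')\Psi(z'\oplus i)$ if $z'_i=a$, and zero otherwise. Then $|q_i(b)|=|(U\zeta^{1-z_i})(b)|$. Hence
$$\|q_i\|^2\le\|U\zeta^0\|^2+\|U\zeta^1\|^2=\sum_{b'}|\Psi(z'\oplus i)|^2 .$$
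Summing over $i\in I$ completes the proof. □

We now return to the chain of section 3.

**Corollary 7.** *For every real function $h$ on $\Omega$, $\operatorname{Var}_\pi h\le36\,n^3K^2\,\mathcal E(h)$.*

*Proof.* Complementing an orbital only relabels the chain, so we may assume that $r_e\ge1$ for all $e$. Put $\theta_e=r_e^{-1/2}$ and $d_e(x)=x_{u_e}\oplus x_{v_e}$. Then $w_e(x_e)$ is $\theta_e^{d_e(x)}$ times positive functions of single orbitals. By Lemma 2,
$$\Lambda(x)=f(x)\prod_e\theta_e^{d_e(x)},\qquad K^{-1/2}\le\theta_e\le1,$$
for some Pfaffian weight $f$. All $x$ with $f(x)>0$ have the same parity, say $|x|\equiv p\pmod 2$.

Add one variable $t_e$ for each site, and define
$$\tilde f(x,t)=f(x)\,\mathbf 1[\,|t|\equiv p\,]\prod_e\theta_e^{t_e}.$$
This is a Pfaffian weight by Lemma 2. If all the triples $\{u_e,v_e,t_e\}$ are even, then $t=d(x)$ and $\tilde f(x,t)=\Lambda(x)$. Moreover,
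$$\tilde f(x,t)\le K\Lambda(x)\quad\text{if at most two triples are odd.}\tag{7}$$
Regard $h$ as a function of $(x,t)$ that ignores $t$.

Revealing the triples in order, the law of total variance gives
$$Z\operatorname{Var}_\pi h=\sum_{e=1}^n\sum_\alpha\frac1{Z_\alpha}\sum_{\{\sigma,\tau\}}Z_\sigma Z_\tau\,(h_\sigma-h_\tau)^2 .\tag{8}$$
Here $\alpha$ ranges over even assignments to the first $e-1$ triples, and $\{\sigma,\tau\}$ over pairs of distinct even extensions of $\alpha$ to triple $e$. Assignments of total weight zero are omitted. For each $\alpha$ there are at most six pairs, and the members of a pair differ in exactly two variables. Apply Lemma 4 to $\tilde f$, with the first $e$ triples as root and the others as blocks. Every configuration occurring in $\mathcal D$ or $\mathcal N$ extends $\alpha$ and has at most two odd triples.

Consider $\mathcal N$ first. For fixed $i$, different $b$ give configurations with different orbital parts $x$. Since $|I|\le3n$, inequality (7) gives $\mathcal N\le3nKZ_\alpha$.

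For $\mathcal D$, write $(\rho,b)=(y,t)$. If $|y|\equiv p$, then flipping an orbital gives weight zero, and flipping a variable of $t$ does not change $h$. The contribution of $b$ is then zero. If $|y|\not\equiv p$, only flips of orbitals can give positive weight, and by (7) the contribution is at most $KE(y)$. Different $b$ give different $y$, so
$$\mathcal D\le K\sum_yE(y),$$
where $y$ ranges over configurations that agree with $\alpha$ on the first $e-1$ sites.

Substituting in (8) yields $Z\operatorname{Var}_\pi h\le18n^2K^2\sum_yE(y)$, with the sum now over all $y$. The result follows from (4). □

*Proof of Theorem 3.* Combine Corollary 7 with (3). □

## 5. FULL PROJECTION

Call a site *defective* if its two orbitals disagree. For positive rationals $\lambda_e$, let $f(x)=|\psi(x)|^2\prod_e\lambda_e^{x_{u_e}}$, and let $Z_\emptyset$ be the total $f$-weight of configurations with no defective site. Complementing every $v_e$ turns this constraint into the usual projection onto singly occupied sites.

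The empty orbital of a defective site is its *hole*. For orbitals $i,j$ in different sites, let $Z(i,j)$ be the total weight of configurations whose holes are exactly $i$ and $j$. For $R\ge1$, say that the instance is *$R$-balanceable* if $Z_\emptyset>0$ and there are positive hole weights $\nu$ with
$$\nu(u_e)\,\nu(v_e)=1,\qquad \nu(i)\,\nu(j)\,Z(i,j)\le R\,Z_\emptyset\tag{9}$$
for all $e,i,j$. The algorithm is not given $\nu$. It finds suitable weights by convex minimization, as Chen and Liu [8] do for matroids.

**Theorem 8.** *Given an integer $R$ and an $R$-balanceable instance, $Z_\emptyset$ can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input length, $R$ and $\varepsilon^{-1}$.*

*Proof.* Put $\theta=\varepsilon/(10Rn^2)$, and for $\varphi\in\mathbb R^n$ define
$$\Phi(\varphi)=\ln\sum_xf(x)\prod_e\theta^{d_e(x)}\exp\big(\varphi_e(x_{u_e}-x_{v_e})\big).$$
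This function is convex, and $\Phi\ge\ln Z_\emptyset$ everywhere. For every $\varphi$, the sum is an instance with coupling $\theta^{-2}$.

We first show that the minimum of $\Phi$ is close to $\ln Z_\emptyset$. Take $\nu$ satisfying (9), and let $\varphi_e^*=\ln\nu(v_e)$. Let $f^*(x)$ be $f(x)$ times the weights of the holes of $x$. For a set $S$ of sites, let $Z_S$ be the total $f^*$-weight of configurations whose set of defective sites is $S$. By parity, $Z_S=0$ when $|S|$ is odd. By (9), $Z_S\le4RZ_\emptyset$ when $|S|=2$.

Consider the Pfaffian weight $f^*(x)\prod_e\mathbf 1[t_e=t'_e]$, with root $\{t_1,\dots,t_n\}$ and blocks $\{u_e,v_e,t'_e\}$. The root assignment $S$ has total weight $Z_S$. For $e\in S$, Corollary 6 with $\rho=S\setminus\{e\}$ and $\rho'=\{e\}$ gives
$$\sqrt{Z_SZ_\emptyset}\le\sum_{e'\in S\setminus\{e\}}\sqrt{Z_{S\setminus\{e,e'\}}\,Z_{\{e,e'\}}}.$$
By induction, $Z_S\le(4Rn^2)^kZ_\emptyset$ when $|S|=2k$. There are at most $n^{2k}$ such sets, so
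$$\exp\Phi(\varphi^*)\le Z_\emptyset\sum_{k\ge0}(4Rn^4\theta^2)^k\le(1+\varepsilon/10)Z_\emptyset .$$

Next, $\varphi^*$ may be taken polynomially bounded. Write $i'$ for the other orbital in the site of $i$. Whenever $Z(i,j)>0$, put $c_{ij}=\ln(RZ_\emptyset/Z(i,j))$. These numbers are bounded in modulus by a known polynomial $L$ in the input length and $R$. The difference constraints $q_i-q_{j'}\le c_{ij}$ are satisfied by $q=\ln\nu$. So they have a shortest-path solution with $|q_i|\le2nL$. Setting $\ln\nu(i)=(q_i-q_{i'})/2$ gives a solution of (9) with $\varphi^*\in[-2nL,2nL]^n$.

It remains to minimize $\Phi$ over this cube, whose diameter we denote by $\Delta$. Each partial derivative of $\Phi$ is the expectation of some $x_{u_e}-x_{v_e}\in[-1,1]$. By Theorem 3, the gradient can be estimated with high probability to any inverse-polynomial Euclidean error $\kappa\le1$. (The exponentials are rounded to polynomially many bits.) After $N$ steps of projected gradient descent, the average iterate has value at most
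$$\min\Phi+2\Delta\sqrt{n/N}+\kappa\Delta.$$
This is the standard bound [4, §3.1], with an extra term for the error in the gradients. Polynomial values of $N$ and $\kappa^{-1}$ make the excess at most $\varepsilon/10$. Finally, apply Theorem 1 at that point with accuracy $\varepsilon/10$, taking a median to reduce the failure probability. □

Conservation of charge always permits balancing.

**Lemma 9.** *If $Z_\emptyset>0$, and $\sum_ex_{u_e}=\sum_ex_{v_e}$ whenever $f(x)>0$, then the instance is 1-balanceable.*

*Proof.* Only pairs of holes of the form $u_a,v_b$ can have positive weight. Put $\mu(a,b)=Z(u_a,v_b)/Z_\emptyset$ for sites $a\ne b$, and $\mu(a,a)=1$. We claim that
$$\mu(a,e)\,\mu(e,b)\le\mu(a,b).\tag{10}$$
This is trivial if $e\in\{a,b\}$.

Suppose $a,b,e$ are distinct. Introduce new variables $(u'_a,v'_a,t_a)$, weighted by the indicator of $\{000,110,011\}$. Introduce also $(u'_b,v'_b,t_b)$, weighted by the indicator of $\{000,110,101\}$. Both indicators are Pfaffian weights by Lemma 2. Take as blocks the four pairs $\{u_a,u'_a\},\dots,\{v_b,v'_b\}$ and the sites other than $a,b,e$. Take $(t_a,t_b,u_e,v_e)$ as root. Thus $t_a$ records a hole at $u_a$, and $t_b$ a hole at $v_b$.

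Conservation gives $Z_{1001}=0$. Corollary 6 with $\rho=1000$ and $\rho'=0111$, followed by the Cauchy–Schwarz inequality, gives
$$Z_{1010}Z_{0101}\le\Big(\sqrt{Z_{0000}Z_{1111}}+\sqrt{Z_{0011}Z_{1100}}\Big)^2\le(Z_{0000}+Z_{0011})(Z_{1111}+Z_{1100}).$$
The left side is $Z(u_a,v_e)Z(u_e,v_b)$ and the right side is $Z_\emptyset Z(u_a,v_b)$, so (10) holds.

If $a=b\ne e$, add no variables and take $(v_a,u_a,u_e,v_e)$ as root. The same display holds, and its right side is at most $Z_\emptyset^2$. This proves (10) in all cases.

Now let $\nu(u_b)=1/\nu(v_b)=\max_a\mu(a,b)$. By (10), $\nu(u_e)\mu(e,b)\le\nu(u_b)$, which is (9) with $R=1$. □

For example, let the sites be the edges of a bipartite graph that has a perfect matching, with $u_e$ and $v_e$ the left and right halves of $e$. Let $|\psi|^2$ require exactly one occupied half-edge at each vertex. Then $Z_\emptyset$ is the permanent of the matrix $(\lambda_e)$, and we recover the main theorem of [15]. Lemma 9 also covers fully projected Slater determinants, for which the result already follows from [8].

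Not every instance is balanceable with small $R$. For perfect matchings in two triangles joined by an edge of weight $\lambda$, condition (9) forces $R\ge1/\lambda$. We leave open whether full projection has an fpras for every Gaussian state.

## 6. OTHER APPLICATIONS

The first application is to Anderson's state, in which empty sites are allowed but doubly occupied sites are forbidden.

**Corollary 10.** *Suppose $x^0=\emptyset$ and the entries of $A$ have modulus at most $B$, where $B\ge1$. The sum of $|\psi(x)|^2$ over configurations with no doubly occupied site can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input length, $B$ and $\varepsilon^{-1}$.*

*Proof.* Let $Y_k$ be the sum of $|\psi(x)|^2$ over configurations with $k$ doubly occupied sites, and put $Y_{-1}=0$. If $k\ge1$, choose an orbital $i$ in such a site and expand the Pfaffian along row $i$. This gives
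$$|\psi(x)|^2\le2nB^2\sum_{j\in x\setminus\{i\}}|\psi(x\setminus\{i,j\})|^2 .$$
Each configuration on the right has $k-1$ or $k-2$ doubly occupied sites, and arises in at most $4n^2$ ways. Hence $Y_k\le8n^3B^2(Y_{k-1}+Y_{k-2})$, and so $Y_k\le C^kY_0$ with $C=16n^3B^2$. For $g=\varepsilon/\lceil10C\rceil$, the Gutzwiller norm $\sum_kg^{2k}Y_k$ lies between $Y_0$ and $(1+\varepsilon/10)Y_0$. Now apply Theorem 1. □

The second application is to the variational energy, which is the usual object of the simulations.

**Corollary 11.** *Let $\chi(x)=g^{D(x)}\psi(x)$, with $g\in(0,1]$ rational. Let $H$ be a Hermitian matrix whose non-zero entries in any row can be listed in polynomial time, such as a Hubbard Hamiltonian on any graph. Then $\chi^*H\chi/\chi^*\chi$ can be estimated within $\varepsilon\|H\|$, with probability at least $3/4$, in time polynomial in the input length, $g^{-1}$ and $\varepsilon^{-1}$.*

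*Proof.* Under $\pi$, the variable $(H\chi)(x)/\chi(x)$ has the required mean. Its second absolute moment is at most $\|H\chi\|^2/\|\chi\|^2\le\|H\|^2$. Average $O(\varepsilon^{-2})$ samples obtained from Theorem 3, and apply Chebyshev's inequality. □

Finally, consider the eight-vertex model, which extends the ice model discussed in [15]. Its states are the orientations of a 4-regular graph with all in-degrees even. Sources and sinks have weight $d$. The three complementary pairs of two-in, two-out patterns have weights $a,b,c$.

**Corollary 12.** *Fix positive rationals with $a+d\le b+c$, $b+d\le a+c$ and $c+d\le a+b$. Then the eight-vertex partition function has an fpras on all 4-regular graphs.*

The algorithm of [6] requires in addition that each of $a^2,b^2,c^2,d^2$ be at most the sum of the others. The case $d=0$ is treated in [8].

*Proof.* Let the sites be the edges, with one orbital of each complemented. Each of $a,b,c,d$ is at most the sum of the others. So there are complex numbers $\omega_1,\omega_2$ of modulus 1 with $|a\omega_1-b\omega_2+c|=d$. Choose a skew-symmetric $4\times4$ matrix with
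$$M_{12}=M_{34}=\sqrt{a\omega_1/d},\qquad M_{13}=M_{24}=\sqrt{b\omega_2/d},\qquad M_{14}=M_{23}=\sqrt{c/d}.$$
The vertex weight is then $d\,|\operatorname{Pf}M[z]|^2$, a Pfaffian weight.

To bound the weight of holes, we use the change of basis in [5, Lemma 3.1]. It turns the orientation constraint on each edge into the identity matrix. It turns the vertex weights into half of the numbers
$$a+b+c+d,\qquad b+c-a-d,\qquad a+c-b-d,\qquad a+b-c-d,$$
all of which are non-negative. The constraint on a defective edge becomes $\operatorname{diag}(1,-1)$. Making two edges defective therefore only inserts signs into a sum of non-negative terms, and so $Z(i,j)\le Z_\emptyset$.

All eight vertex weights are positive. We may thus round $M$ to a matrix over $\mathbb Q(\sqrt{-1})$, changing each weight by a factor within $1\pm\varepsilon/10n$. The rounded instance is 2-balanceable, and Theorem 8 applies. □
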